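# LOCALLY PRIVATE DOMINATING SETS WITH AND WITHOUT INTERACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum dominating set has fast distributed algorithms with a logarithmic approximation ratio, and a trusted curator can achieve ratio $O(\log n)$ under edge differential privacy with a fixed budget. We determine how much of this survives under *local* edge privacy. We work in the billboard model: each user reads the public transcript and privately nominates itself or a neighbour, and the cost is the expected number of distinct nominees. Fix $\varepsilon>0$. On graphs of maximum degree $\Delta$, the best ratio of an interactive $\varepsilon$-edge-private local protocol is $\Delta^{1/3}$, up to factors polylogarithmic in $\Delta$. The upper bound uses $O(\log\Delta)$ rounds and $O(\log\Delta)$ bits per user. The lower bound allows unlimited rounds, communication and computation, and extends to $(\varepsilon,\delta)$-privacy for $\delta\le\varepsilon^3/\Delta$. For noninteractive protocols with pure privacy, the best ratio on $n$-vertex graphs is $n^{2/3}$, up to factors polylogarithmic in $n$.

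## 1 INTRODUCTION

Differential privacy (DP) requires that no single protected record has much influence on what is published (Dwork et al., 2006). Local differential privacy (LDP) enforces this without a trusted curator (Kasiviswanathan et al., 2011). In its edge version, every vertex of a graph is a user who holds an adjacency list, and each bit of that list is protected (Imola et al., 2021; Dhulipala et al., 2022). The billboard model lets a user combine the public transcript with its own list to obtain an output that is never published (Hsu et al., 2016; Dinitz et al., 2025).

A recent paper on independent sets proposes randomized distributed algorithms as a source of edge-LDP protocols (Anonymous, 2026). It observes that Boppana's rule carries over to the billboard model at no loss. As a next target, it names the dominating set algorithm of Jia et al. (2002).

We settle how far this programme can go for *minimum dominating set*. Distributed algorithms for this problem repeatedly count the undominated neighbours of each vertex. Whether a vertex is dominated can depend on a single edge, so a private protocol sees only noisy counts. We show that the resulting loss is polynomial for every protocol, and we find its exponent both with and without interaction.

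### 1.1 Our contributions

The table gives approximation ratios for fixed $\varepsilon>0$. The central bound is a standard use of the exponential mechanism and is included for comparison.

| Model | Graphs | Upper bound | Lower bound |
|---|---|---|---|
| Central edge-DP | $n$ vertices | $O_\varepsilon(\log n)$ | |
| Interactive edge-LDP | maximum degree $\Delta$ | $O_\varepsilon(\Delta^{1/3}\log^4\Delta)$ | $\Omega_\varepsilon(\Delta^{1/3})$ |
| Noninteractive edge-LDP | $n$ vertices | $O_\varepsilon(n^{2/3}\log^{5/3}n)$ | $\Omega_\varepsilon(n^{2/3}/\log^{10}n)$ |

**Private distributed greedy selection.** Adding noise to the counts of a distributed greedy algorithm produces errors of order $\sqrt\Delta$. We first retire, in public, the vertices that are dominated many times over. This leaves about $\Delta^{2/3}$ noisy terms in each count and reduces the error to about $\Delta^{1/3}$ (Theorem 3.3). A constant number of rounds already brings the exponent arbitrarily close to $1/3$. A curator can simulate the first stage from one round of randomized response, which gives the exponent $2/3$ (Theorem 3.4).

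**A lower bound for arbitrary interaction.** No number of rounds improves on $\Delta^{1/3}$ (Theorem 4.1). Both endpoints of every secret edge may speak, and one of them has large degree. We handle this with an inequality for the influences of a private transcript (Lemma 4.2).

**A lower bound without interaction.** The source paper's algorithm is noninteractive. For dominating set, no purely private protocol of that kind improves on $n^{2/3}$ by more than logarithmic factors (Theorem 4.3). The optimal noninteractive ratio on $n$-vertex graphs is therefore, up to these factors, the square of the interactive one.

All four local bounds also hold in a formulation with *defects*, where a set is published and each vertex it fails to dominate costs one unit.

### 1.2 Related work

**Covering under central DP.** Gupta et al. (2010) introduced implicit solutions for private set cover and obtained logarithmic ratios. Dhulipala and Li (2024) study the edge-private version of coverage problems, and Kamath et al. (2026) study general implicit representations. These works assume a trusted curator.

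**Optimization and lower bounds under LDP.** Cohen-Addad et al. (2022) prove polynomial bounds for locally private facility location. Their metric is public, whereas our covering relation is the private data. Eden et al. (2025) prove an interactive edge-LDP lower bound for counting triangles. Chen and Peng (2026) give nearly tight interactive bounds for subgraph counting and separate interactive from noninteractive counting. We know of no earlier edge-LDP bounds for dominating set.

**Techniques.** Raising selection probabilities geometrically is standard in distributed covering algorithms (Jia et al., 2002; Kuhn and Wattenhofer, 2005). Lemma 4.2 is related to the two-party inner product lower bound of McGregor et al. (2010). Their hard inputs have large intersections, while we must work at intersection zero. Our proof uses the conditioning variables of Bar-Yossef et al. (2004) and the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The noninteractive bound uses moment matching, as in statistical query and LDP lower bounds (Diakonikolas et al., 2017; Chen et al., 2021). It also uses the fact that randomized response simulates every private one-bit channel (Kairouz et al., 2015).

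## 2 PRELIMINARIES

### 2.1 Notations

Let $G$ be a simple graph on a public set $V$ of $n$ vertices, and let $N[v]$ be the closed neighbourhood of $v$. A set $S$ *dominates* $v$ if it meets $N[v]$. Write $\mathrm{def}(S)$ for the number of vertices that $S$ does not dominate. Write $\gamma=\gamma(G)$ for the least size of a set with $\mathrm{def}(S)=0$.

The integer $\Delta$, with $2\le\Delta<n$, is a public upper bound on the degrees. Thus $\gamma\ge n/(\Delta+1)$. The degree bound is used only for utility, and privacy holds on all inputs. Logarithms are natural unless a base is shown.

### 2.2 Differential privacy

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(F)\le e^\varepsilon Q(F)+\delta$ and $Q(F)\le e^\varepsilon P(F)+\delta$ for every event $F$.

**Definition 2.1 (Local edge privacy).** In each round of a protocol, users post messages that depend on their own adjacency vectors, their private coins and the transcript so far. The transcript $\tau$ includes all public coins and takes countably many values. The protocol is *$(\varepsilon,\delta)$-edge-LDP* if changing one bit of one user's vector gives $(\varepsilon,\delta)$-close transcripts. We write *$\varepsilon$-edge-LDP* when $\delta=0$. A protocol is *noninteractive* if it has one round, which may be preceded by public coins.

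In a noninteractive $\varepsilon$-edge-LDP protocol, each user's message is $\varepsilon$-DP for every value of the public coins. Every protocol has the *rectangle property*: $\Pr(\tau)$ is a product of nonnegative factors, one per user, each depending only on $\tau$ and that user's vector.

*Randomized response with parameter $1/b$*, for $b\ge1$, flips a bit with probability $1/(1+e^{1/b})$. An affine function of the report is an unbiased estimate of the bit and has absolute value at most $2b$.

### 2.3 Private dominating sets

A purely private algorithm has the same possible outputs on every graph. If it always publishes a dominating set, the empty graph forces it to publish $V$. We therefore use implicit solutions, following Gupta et al. (2010).

**Definition 2.2 (Billboard solution).** After the protocol, each user $v$ computes a private nominee $o_v\in N[v]$ from its own vector, $\tau$ and fresh coins. The set $D=\{o_v:v\in V\}$ is always dominating. The protocol has *ratio $r$* on a class of graphs if $\mathbb E|D|\le r\gamma(G)$ for every $G$ in the class.

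Suppose a set $S$ is published. Each user can nominate a member of $N[v]\cap S$ if one exists, and itself otherwise. Then $|D|\le |S|+\mathrm{def}(S)$. Our algorithms bound the right side and our lower bounds apply to the left side, so the results cover both objectives.

**Proposition 2.3 (Central benchmark).** *For $n\ge3$, a central $\varepsilon$-edge-DP mechanism achieves $\mathbb E[|S|+\mathrm{def}(S)]=O(1+\varepsilon^{-1}\log n)\,\gamma$.*

*Proof.* Sample $S$ with probability proportional to $n^{-2|S|}e^{-\varepsilon\,\mathrm{def}(S)/2}$. One edge changes $\mathrm{def}(S)$ by at most one, so this exponential mechanism is $\varepsilon$-DP (McSherry and Talwar, 2007). The normalizing sum is at least $n^{-2\gamma}$. Hence $\mathbb E[n^{|S|}e^{\varepsilon\,\mathrm{def}(S)/2}]\le n^{2\gamma}(1+1/n)^n$. Take logarithms and apply Jensen's inequality. □

## 3 LOCALLY PRIVATE GREEDY SELECTION

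Both protocols use one routine, which builds a fractional solution from approximate tests. Fix an integer $K$ with $1\le K\le\lceil\log_2(\Delta+1)\rceil$, and put
$$B=(\Delta+1)^{1/K},\qquad p_k=B^{k-K},\qquad \ell=\log(\Delta+1).$$

> **Algorithm 1: Sweep.**
> **Input:** active vertices $A_0$, candidates $C_0$, thresholds $t,h\ge1$.
> For $k=1,\dots,K$:
> 1. Each $v\in A_{k-1}$ retires or stays, giving $A_k$. Its *load* is $p_{k-1}|N[v]\cap C_{k-1}|$. Retiring is correct if the load is at least $1$. Staying is correct if the load is at most $t$.
> 2. Each $u\in C_{k-1}$ drops out or stays, giving $C_k$. Staying is correct if $|N[u]\cap A_k|\ge h$. Dropping out is correct if $|N[u]\cap A_k|\le3h$.
>
> **Output:** weights $x_u=\max\{p_k:u\in C_k\}$, with $x_u=0$ outside $C_0$.

A decision that is not correct is a *fault*. A vertex $v$ is *saturated* by $x$ if $\sum_{u\in N[v]}x_u\ge1$.

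**Lemma 3.1 (One sweep).** *Suppose $N[v]\subseteq C_0$ for all $v\in A_0$. Let $Q_k$ count the faults in iteration $k$, and let $Q=\sum_kQ_k$. Then, for $k\ge1$,*
$$p_k|C_k|\le \frac{Bt|A_0|}h+(\Delta+2)Q_k,\qquad \sum_ux_u\le\gamma+\frac{KBt|A_0|}{h}+(\Delta+2)Q .$$
*At most $3h\gamma+(\Delta+1)Q$ vertices of $A_0$ are unsaturated.*

To *round* a weight vector $x$, the curator puts each $u$ into $S$ independently with probability $\min\{1,\ell x_u\}$. A saturated vertex is left undominated with probability at most $e^{-\ell}=1/(\Delta+1)$. Therefore
$$\mathbb E[|S|+\mathrm{def}(S)\mid x]\le \ell\sum_ux_u+\#\{\text{unsaturated vertices}\}+\gamma. \tag{3.1}$$

The interactive protocol runs two sweeps. We may assume $\varepsilon\le1$. For a large absolute constant $c_0$, set
$$b=4K/\varepsilon,\quad t_1=1+20b\ell,\quad h_1=\Delta^{2/3}+10b\ell,\quad h_2=c_0\big(b\sqrt{h_1\ell}+b^2\ell\big).$$

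> **Algorithm 2: Interactive dominating set.**
> 1. Run Sweep$(V,V,t_1,h_1)$ with all decisions announced. A vertex retires if its load plus $\mathrm{Lap}(b)$ exceeds $1+10b\ell$. A candidate stays if $|N[u]\cap A_k|+\mathrm{Lap}(b)\ge2h_1$. Let $x$ be the output and put $A=A_K$.
> 2. Let $A'_0$ consist of the vertices of $A$ not saturated by $x$. Each vertex knows whether it belongs to $A_0'$ and keeps this private. Let $C'_0=V\setminus C_K$.
> 3. Run Sweep$(A'_0,C'_0,1,h_2)$, with output $x'$. A vertex retires silently when its load is at least $1$. In iteration $k$, each $v\in A$ posts $\mathbf 1\{v\in A'_k\}$ by randomized response with parameter $1/b$, giving an unbiased estimate $y_v$. Each candidate $u$ announces that it stays if $\sum_{v\in N[u]\cap A}y_v+\mathrm{Lap}(2b^2)\ge2h_2$.
> 4. Round $x+x'$ and publish $S$.

**Proposition 3.2 (Privacy and communication).** *Algorithm 2 is $\varepsilon$-edge-LDP. It uses $4K$ rounds and at most $4K$ bits per user.*

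*Proof.* Given the earlier transcript, each statistic in Step 1 has sensitivity at most $1$. Each sum in Step 3 has sensitivity at most $2b$. Membership in $A'_k$ is a function of the user's own vector and the transcript. Every message is thus one $(1/b)$-DP bit, and a user sends at most $4K$ of them. Composition gives $4K/b=\varepsilon$. □

**Theorem 3.3 (Interactive upper bound).** *Fix $\varepsilon>0$. On graphs of maximum degree at most $\Delta$, Algorithm 2 satisfies*
$$\mathbb E[|S|+\mathrm{def}(S)]=O_\varepsilon\big(K^2\Delta^{1/3+1/K}\log^2\Delta\big)\,\gamma .$$
*For $K=\lceil\log_2(\Delta+1)\rceil$, the ratio is $O_\varepsilon(\Delta^{1/3}\log^4\Delta)$.*

*Proof sketch.* Ignore faults, $B$ and logarithmic factors. The first sweep costs $n/h_1\lesssim\Delta^{1/3}\gamma$ and leaves at most $3h_1\gamma$ unsaturated vertices. Every remaining candidate has at most $3h_1$ neighbours in the public set $A$, so its noisy counts have error about $\sqrt{h_1}\approx\Delta^{1/3}$. The second sweep costs about $h_1\gamma/h_2$ and leaves at most $3h_2\gamma$ vertices. Appendix A.2 has the full proof.

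**Theorem 3.4 (Noninteractive upper bound).** *Fix $\varepsilon>0$. A noninteractive $\varepsilon$-edge-LDP protocol satisfies $\mathbb E[|S|+\mathrm{def}(S)]=O_\varepsilon(n^{2/3}\log^{5/3}n)\,\gamma$ on every $n$-vertex graph.*

*Proof sketch.* The curator runs one sweep using randomized responses. Up to logarithms, a fractional solution of total weight $w$ has load error $\sqrt w$. This forces $t\approx\sqrt w$, while Lemma 3.1 gives $w\approx tn/h$. The cost is about $(n/h)^2+h\gamma$, and we take $h\approx n^{2/3}$. Appendix A.3 has the full proof.

## 4 LOWER BOUNDS ON THE APPROXIMATION RATIO

Both constructions hide one vertex $g$ that dominates a large set $H$. A member of $H$ sees $g$ among its neighbours, but often cannot tell it from a decoy.

**Theorem 4.1 (Interactive lower bound).** *For every $\varepsilon_0>0$ there is $c>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $2\le\Delta<n$ and $\delta\le\varepsilon^3/\Delta$. Every $(\varepsilon,\delta)$-edge-LDP protocol with ratio $r$ on $n$-vertex graphs of maximum degree at most $\Delta$ satisfies*
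$$r\ge c\min\big\{(\Delta/\varepsilon^2)^{1/3},\ \Delta^{1/2}\big\}.$$

The proof rests on the next lemma. Write $\mathcal Z=\{00,01,10,11\}$ and $\sigma(ab)=(-1)^{a+b}$. The notation $z_i\leftarrow\zeta$ means that coordinate $i$ is overwritten by $\zeta$.

**Lemma 4.2 (Mixed influences).** *Let $0<\varepsilon\le\varepsilon_0$ and $\delta\le\varepsilon^3/M$. Consider a channel on $z\in\mathcal Z^M$, with $z_i=a_ib_i$, of the form*
$$\Pr(\tau\mid z)=A_\tau(a)\,B_\tau(b)\prod_{i=1}^MC_{\tau,i}(z_i)$$
*with nonnegative factors. Suppose that changing one $z_i$ gives $(\varepsilon,\delta)$-close outputs. Draw the $z_i$ independently from a law $\mu$ that gives mass at least $1/4$ to each of $00$, $01$ and $10$. For a function $F$ with values in $[0,1]$, put*
$$I_i=\sum_{\zeta\in\mathcal Z}\sigma(\zeta)\,\mathbb E[F(\tau)\mid z_i\leftarrow\zeta].$$
*Then $\sum_iI_i^2=O_{\varepsilon_0}(\varepsilon^2)$.*

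If $\mu(11)$ were bounded away from zero, Bessel's inequality would give $\sum_iI_i^2=O(1)$. The lemma allows $\mu(11)=0$, and this case needs the product form. A trusted curator could release a noisy count of the $11$ coordinates and make every $I_i$ of order $\varepsilon$. The proof is in Appendix B.2.

*Proof sketch of Theorem 4.1.* Take about $\Delta$ clients, two hubs and $m\approx\Delta^{1/3}$ servers. Each server has about $\Delta^{2/3}$ clients. The hubs dominate all clients except a set $H$ of about $cm$ neighbours of a random server $g$. Lemma 4.2 shows that a count among $\Delta^{2/3}$ clients cannot reveal so small a set. The members of $H$ then nominate $\Omega(m)$ distinct vertices, although three vertices dominate the whole graph. Appendix B.3 has the full proof.

**Theorem 4.3 (Noninteractive lower bound).** *Fix $\varepsilon>0$. Every noninteractive $\varepsilon$-edge-LDP protocol on $n$-vertex graphs has ratio $\Omega_\varepsilon(n^{2/3}/\log^{10}n)$.*

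*Proof sketch.* We hide about $n^{2/3}$ servers and polylogarithmically many hubs among the vertices. Each client has about $n^{1/3}$ neighbours, and a latent type controls how many are servers or hubs. A client must speak before it learns which vertices have these roles. We show that the transcript then reveals essentially only the first $\log n$ moments of the type distribution. Matching these moments lets us make an inverse polylogarithmic fraction of the neighbours of $g$ adjacent to no hub. Appendix B.4 has the full proof.

## 5 CONCLUSION AND FUTURE WORK

At a fixed pure privacy budget, the approximation exponent of dominating set on $n$-vertex graphs is $0$ with a trusted curator, $1/3$ with local interaction, and $2/3$ without it. A distributed greedy algorithm, suitably adapted, is optimal up to logarithmic factors in both local models. Its logarithmic guarantee cannot be preserved by any adaptation.

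Our bounds match only for fixed $\varepsilon$, and the noninteractive lower bound is proved only for pure privacy. The exact dependence on $\varepsilon$ and the optimal exponent for each fixed number of rounds above one remain open.

## REFERENCES

Anonymous. Distributed randomized sampling for locally private independent sets. Submission to ICLR 2027, 2026.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. On distributed differential privacy and counting distinct elements. In *ITCS*, 2021.

X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

V. Cohen-Addad, Y. Esencayi, C. Fan, M. Gaboardi, S. Li, and D. Wang. On facility location problem in the local differential privacy model. In *AISTATS*, 2022.

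L. Dhulipala and G. Z. Li. Fine-grained privacy guarantees for coverage problems. arXiv:2403.03337, 2024.

L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, and S. Yu. Differential privacy from locally adjustable graph algorithms. In *FOCS*, 2022.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

M. Dinitz, G. Z. Li, Q. C. Liu, and F. Zhou. Differentially private matchings. arXiv:2501.00926, 2025.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. *Random Structures & Algorithms*, 2025.

A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

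J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. *SIAM Journal on Computing*, 2016.

J. Imola, T. Murakami, and K. Chaudhuri. Locally differentially private analysis of graph statistics. In *USENIX Security*, 2021.

L. Jia, R. Rajaraman, and T. Suel. An efficient distributed algorithm for constructing small dominating sets. *Distributed Computing*, 2002.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *ICML*, 2015.

P. Kamath, R. Kumar, and P. Manurangsi. Differential privacy meets fixed parameter tractability: algorithms and lower bounds. arXiv:2609.12508, 2026.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

F. Kuhn and R. Wattenhofer. Constant-time distributed dominating set approximation. *Distributed Computing*, 2005.

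A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

## A PROOFS FOR LOCALLY PRIVATE GREEDY SELECTION

### A.1 Proof of Lemma 3.1

Count the pairs $(u,v)\in C_k\times A_k$ with $v\in N[u]$. A candidate that stays correctly is in at least $h$ pairs. An active vertex that stays correctly is in at most $t/p_{k-1}$ pairs, and any vertex is in at most $\Delta+1$. Thus
$$h(|C_k|-Q_k)\le t|A_0|/p_{k-1}+(\Delta+1)Q_k.$$
Multiplying by $p_k/h$ gives the first bound. The second follows from $\sum_ux_u\le\sum_{k=0}^Kp_k|C_k|$ and $p_0|C_0|\le n/(\Delta+1)\le\gamma$.

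A vertex that retires correctly is saturated. So an unsaturated $v\in A_0$ either retired by a fault or belongs to $A_K$. In the latter case $N[v]$ avoids $C_K$, because $p_K=1$. Charge $v$ to a vertex $u\in N[v]$ of a fixed minimum dominating set. This $u$ lies in $C_0$ and dropped out while $v$ was active. It receives at most $3h$ charges if its decision was correct, and at most $\Delta+1$ otherwise. □

### A.2 Full proof of Theorem 3.3

Let $Q$ and $Q'$ count the faults in the two sweeps. We have $\Pr(|\mathrm{Lap}(b)|>10b\ell)=(\Delta+1)^{-10}$, and a decision in the first sweep is correct whenever its noise is at most $10b\ell$ in absolute value. Since $K\le\Delta+1$,
$$\mathbb EQ\le2Kn(\Delta+1)^{-10}\le2\gamma(\Delta+1)^{-8}.$$

Retirement in the second sweep is always correct. Consider a candidate $u\in C'_0$ that dropped out correctly in the first sweep. It has $|N[u]\cap A|\le3h_1$. Since $A'_k\subseteq A$, its sum in iteration $k$ is, given the past, an unbiased estimate of $|N[u]\cap A'_k|$. The sum has at most $3h_1$ independent terms, each bounded by $2b$.

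For large $c_0$, Hoeffding's inequality and the Laplace tail show that the total error exceeds $h_2$ with probability at most $(\Delta+1)^{-10}$. At most $Q$ other candidates exist, and each makes at most $K$ faults. Hence
$$\mathbb EQ'\le Kn(\Delta+1)^{-10}+K\,\mathbb EQ\le3\gamma(\Delta+1)^{-7}.$$

A vertex not saturated by $x$ has no member of $C_K$ in its closed neighbourhood. Lemma 3.1 therefore applies to both sweeps. It gives $|A'_0|\le3h_1\gamma+(\Delta+1)Q$. At most $Q$ vertices outside $A$ are unsaturated by $x$. Consequently, at most $Q+3h_2\gamma+(\Delta+1)Q'$ vertices are unsaturated by $x+x'$.

By (3.1) and $n\le(\Delta+1)\gamma$, the expected cost is at most
$$\ell\Big(2+\frac{KBt_1(\Delta+1)}{h_1}+\frac{3KBh_1}{h_2}\Big)\gamma+(3h_2+1)\gamma+O\big((\Delta+1)^4\big)\,\mathbb E[Q+Q'].$$
The last term is $O(\gamma)$. For fixed $\varepsilon$ we have
$$t_1=O_\varepsilon(K\ell),\qquad h_1/h_2\le\sqrt{h_1}=O_\varepsilon\big(\Delta^{1/3}\sqrt{K\ell}\big),\qquad h_2=O_\varepsilon(K^2\ell\Delta^{1/3}).$$
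The total is $O_\varepsilon(K^2B\ell^2\Delta^{1/3})\gamma$, as claimed. □

### A.3 Full proof of Theorem 3.4

We may assume that $\varepsilon\le1$ and that $n$ is large in terms of $\varepsilon$. Use $\Delta=n-1$ and $K=\lceil\log_2n\rceil$, so that $B\le2$ and $\ell=\log n$. Put $b=2K/\varepsilon$.

Each user posts $2K$ independent copies of its adjacency vector, applying randomized response with parameter $1/b$ to every bit. This is noninteractive and $\varepsilon$-edge-LDP.

The curator runs Sweep$(V,V,t,h)$ and uses a fresh copy for each of its $2K$ steps. Let $T$ be a set determined by earlier copies. By Hoeffding's inequality, the fresh copy estimates $|N[v]\cap T|$ to within $c_1b\sqrt{|T|\ell}$, except with probability $n^{-10}$. Here $c_1$ is an absolute constant. Choose
$$h=n^{2/3}\ell^{5/3},\qquad t=c_2b^2\ell\,n/h,\qquad c_2=\max\{3,18c_1^2\}.$$
For large $n$ we have $c_1b\sqrt{n\ell}\le h\le n$ and $t\ge3$. The curator retires a vertex if its estimated load exceeds $2t/3$. It keeps a candidate if its estimated count is at least $2h$.

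Suppose all estimates meet their error bounds, which has probability at least $1-2Kn^{-9}$. We show by induction that no fault occurs. Decisions about candidates are correct because their error is at most $h$. If no fault precedes iteration $k$, then $p_{k-1}|C_{k-1}|\le2tn/h$. For $k=1$ the left side equals $1$, and for $k>1$ this is Lemma 3.1. The error in a load is therefore at most
$$p_{k-1}c_1b\sqrt{|C_{k-1}|\ell}\le c_1b\sqrt{2tn\ell/h}\le t/3 .$$
So the retirement decisions are correct as well.

Now round the weights. The cost never exceeds $n$, so the failure event contributes $o(1)$. By Lemma 3.1 and (3.1), the expected cost is
$$O\big(\ell\gamma+\ell Ktn/h+h\gamma\big)=O_\varepsilon\big(\ell^5n^2/h^2+h\gamma\big)=O_\varepsilon(h)\,\gamma.\qquad\square$$

## B PROOFS FOR THE LOWER BOUNDS

### B.1 Guessing the hidden server

**Lemma B.1.** *Under a law $P_0$, let $\omega$ determine a set $Z(\omega)$ whose size is $\mathrm{Bin}(k,1/k)$, where $k\ge2$. Draw $(g,\omega)$ with probability $P_0(\omega)\mathbf 1\{g\in Z(\omega)\}$. Any guess computed from $\omega$ and independent randomness differs from $g$ with probability at least $1/4$.*

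*Proof.* The stated probabilities sum to $\mathbb E_0|Z|=1$. A guess equals at most one member of $Z$, so it succeeds with probability at most $P_0(Z\ne\emptyset)=1-(1-1/k)^k\le3/4$. □

### B.2 Proof of Lemma 4.2

Constants in this proof depend only on $\varepsilon_0$. Put $\eta=\delta/\varepsilon$, so that $M\eta\le\varepsilon^2$. Fix a unit vector $w\in\mathbb R^M$. It suffices to show that $\sum_iw_iI_i=O(\varepsilon)$.

**Side information.** For $\lambda\in[1/16,1/8]$, draw independent labels $W_i$ with the following probabilities.

| Label | $\mathsf L$ | $\mathsf R$ | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|---|---|
| Probability | $\lambda$ | $\lambda$ | $\mu(00)-\lambda$ | $\mu(10)-\lambda/2$ | $\mu(01)-\lambda/2$ | $\mu(11)$ |

Let $z_i$ be uniform on $\{00,10\}$ if $W_i=\mathsf L$, uniform on $\{00,01\}$ if $W_i=\mathsf R$, and equal to $W_i$ otherwise. Then $z_i\sim\mu$ for every $\lambda$. Put $\kappa=\Pr(W_i=00)\ge1/8$. For $i\ne j$, define
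$$P_i(\zeta)=\Pr(\tau\mid W_{-i},z_i\leftarrow\zeta),\qquad P_{ij}(\zeta,\zeta')=\Pr(\tau\mid W_{-ij},z_i\leftarrow\zeta,z_j\leftarrow\zeta').$$

Call $(\tau,W_{-i})$ *good* if the four numbers $P_i(\zeta)$ are positive and within a factor $e^{4\varepsilon}$ of each other. Define goodness of $(\tau,W_{-ij})$ in the same way, using the sixteen numbers $P_{ij}$. If $(\tau,W_{-ij})$ is good, then averaging shows that $(\tau,W_{-i})$ is good for every value of $W_j$.

The sixteen laws of $(\tau,W_{-ij})$ are pairwise $(2\varepsilon,O(\delta))$-close. For two such laws $P,P'$, the set $E=\{P>e^{4\varepsilon}P'\}$ satisfies $P(E)\le e^{-2\varepsilon}P(E)+O(\delta)$. Thus $P(E)=O(\eta)$, and closeness extends this bound to all sixteen laws. Goodness therefore fails with probability $O(\eta)$ under each law and under their mixtures. The same argument applies to a single index.

Let $f_i(\zeta)=P_i(\zeta)/P_i(00)$ when $(\tau,W_{-i})$ is good, and let $f_i\equiv1$ otherwise. Put
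$$\xi_i=\sum_\zeta\sigma(\zeta)f_i(\zeta),\qquad x_i=f_i(11)-f_i(10),\qquad y_i=f_i(11)-f_i(01).$$
These are functions of $(\tau,W_{-i})$, and each is $O(\varepsilon)$ in absolute value.

**Step 1: reduction to a second moment.** Let $X=\kappa^{-1}\sum_iw_i\mathbf 1\{W_i=00\}\xi_i$. A change of measure gives $\mathbb E[F\xi_i\mid W_i=00]=I_i+O(\eta)$. Hence
$$\sum_iw_iI_i\le\sqrt{\mathbb EX^2}+O(\eta\sqrt M),\qquad \mathbb EX^2=O(\varepsilon^2)+\sum_{i\ne j}w_iw_j\,\mathbb E_{ij}[\xi_i\xi_j], \tag{B.1}$$
where $\mathbb E_{ij}$ conditions on $W_i=W_j=00$.

**Step 2: the product form.** Given its label, each coordinate has at most one undetermined bit. Its factor $C_{\tau,k}$ can thus be absorbed into $A_\tau$ or $B_\tau$. Summing over the undetermined bits gives
$$P_{ij}(ab,a'b')=U(a,a')\,V(b,b')\,C_{\tau,i}(ab)\,C_{\tau,j}(a'b')$$
for some functions $U,V$ that depend on $(\tau,W_{-ij})$. On good outcomes, define
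$$\alpha_{ij}=\frac{U(1,1)U(0,0)}{U(1,0)U(0,1)}-1,\qquad \beta_{ij}=\frac{V(1,1)V(0,0)}{V(1,0)V(0,1)}-1.$$
Set both to zero on other outcomes. They are bounded, and symmetric in $i,j$. On good outcomes, with $f_i,f_j$ evaluated at $W_i=W_j=00$,
$$\frac{P_{ij}(ab,a'b')}{P_{ij}(00,00)}=f_i(ab)f_j(a'b')(1+\alpha_{ij}aa')(1+\beta_{ij}bb'). \tag{B.2}$$

The left side, restricted to good outcomes, has $\mathbb E_{ij}$-expectation $1-O(\eta)$ for each of the sixteen inputs. Multiply by $\sigma(ab)\sigma(a'b')$ and sum over these inputs. The signs sum to zero, so
$$\mathbb E_{ij}\big[\xi_i\xi_j+\alpha_{ij}x_ix_j+\beta_{ij}y_iy_j+\alpha_{ij}\beta_{ij}f_i(11)f_j(11)\big]=O(\eta).$$
Define
$$\Gamma(\lambda)=\sum_{i\ne j}w_i^2\,\mathbb E_{ij}[\alpha_{ij}^2+\beta_{ij}^2].$$
Using $|w_iw_j|\le(w_i^2+w_j^2)/2$ and $\sum_{i,j}|w_iw_j|\le M$, we obtain
$$\mathbb EX^2\le O(\varepsilon^2+\Gamma)-\sum_{i\ne j}w_iw_j\,\mathbb E_{ij}[\alpha_{ij}x_ix_j+\beta_{ij}y_iy_j]. \tag{B.3}$$

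**Step 3: positivity of a covariance matrix.** Let $c_{ij}=\mathrm{Cov}(a_i,a_j\mid\tau,W)$ and $H_i=x_i(1+f_i(10))/f_i(10)$. Let $\mathbb E^{\mathsf L}_{ij}$ condition on $W_i=W_j=\mathsf L$. The variance of $\sum_{i:W_i=\mathsf L}w_iH_ia_i$ given $(\tau,W)$ is nonnegative. Its diagonal terms total $O(\varepsilon^2)$. Taking expectations yields
$$\sum_{i\ne j}w_iw_j\,\mathbb E^{\mathsf L}_{ij}[H_iH_jc_{ij}]\ge-O(\varepsilon^2). \tag{B.4}$$

Fix a good $(\tau,W_{-ij})$ and write $\alpha=\alpha_{ij}$. Let $u,u',x,x'$ be the values of $f_i(10),f_j(10),x_i,x_j$ at $W_i=W_j=00$. When $W_i=W_j=\mathsf L$, equation (B.2) gives the four values of $(a_i,a_j)$ posterior weights proportional to $1,\ u,\ u',\ uu'(1+\alpha)$. Their sum is
$$\Lambda=(1+u)(1+u')+uu'\alpha.$$
The outcome is $\Lambda/4$ times as likely under $\mathbb E^{\mathsf L}_{ij}$ as under $\mathbb E_{ij}$, and $c_{ij}=uu'\alpha/\Lambda^2$.

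Again by (B.2), changing $W_j$ from $00$ to $\mathsf L$ multiplies both $f_i(10)$ and $f_i(11)$ by $1+\alpha u'/(1+u')$. So at $W_i=W_j=\mathsf L$ we have $H_i=x(1+u)/u+O(|\alpha|)$, and similarly for $H_j$. The quantities $u,u',\Lambda$ lie between positive constants. Therefore
$$\tfrac{\Lambda}4H_iH_jc_{ij}=\tfrac14\alpha xx'+O(\alpha^2).$$
Averaging over outcomes gives
$$\mathbb E^{\mathsf L}_{ij}[H_iH_jc_{ij}]=\tfrac14\mathbb E_{ij}[\alpha_{ij}x_ix_j]+O\big(\mathbb E_{ij}\alpha_{ij}^2+\eta\big).$$
The same formulas show that
$$\mathbb E_{ij}\alpha_{ij}^2=O\big(\mathbb E^{\mathsf L}_{ij}c_{ij}^2\big). \tag{B.5}$$

By (B.4), the $\alpha$ terms in (B.3) contribute at most $O(\varepsilon^2+\Gamma)$. Exchanging $a$ with $b$ and $\mathsf L$ with $\mathsf R$ handles the $\beta$ terms. Thus $\mathbb EX^2\le O(\varepsilon^2+\Gamma(\lambda))$.

**Step 4: choosing $\lambda$.** Define
$$\Phi_i(\lambda)=\mathbb E\Big[\big(\mathbb E[a_i\mid\tau,W]-\tfrac12\big)^2\,\Big|\,W_i=\mathsf L\Big].$$
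On good outcomes, the inner expectation is $f_i(10)/(1+f_i(10))=\frac12+O(\varepsilon)$. Hence $0\le\Phi_i\le O(\varepsilon^2)$.

The function $\Phi_i$ depends on $\lambda$ only through the product law of $W_{-i}$. Decreasing $\lambda$ moves mass from $\mathsf L$ equally to $00$ and $10$, which amounts to revealing $a_j$. It also moves mass from $\mathsf R$ equally to $00$ and $01$, which amounts to revealing $b_j$.

By Jensen's inequality, revealing $b_j$ cannot decrease the second moment in $\Phi_i$. Revealing $a_j$ increases it by the expected conditional variance of $\mathbb E[a_i\mid\tau,W,a_j]$ given $(\tau,W)$. By Cauchy–Schwarz, this variance is at least $c_{ij}^2$. The product rule now gives
$$-\Phi_i'(\lambda)\ge\sum_{j\ne i}\mathbb E^{\mathsf L}_{ij}c_{ij}^2 .$$
Multiply by $w_i^2$, sum over $i$, integrate and apply (B.5). Together with the symmetric bound for $\beta$, this proves $\int_{1/16}^{1/8}\Gamma(\lambda)\,d\lambda=O(\varepsilon^2)$.

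Choose $\lambda$ with $\Gamma(\lambda)=O(\varepsilon^2)$. The numbers $I_i$ do not depend on $\lambda$, so (B.1) completes the proof. □

### B.3 Proof of Theorem 4.1

Since $r\ge1$, we may assume that $\Delta$ is large in terms of $\varepsilon_0$. For a small constant $c_*\le1/12$, set
$$M=\lfloor\Delta/2\rfloor,\qquad m=\big\lfloor\min\{(M/\varepsilon^2)^{1/3},\sqrt M\}\big\rfloor\ge2,\qquad p=c_*m^2/M .$$
Let $\mu_0$ be uniform on $\{00,01,10\}$ and put $\mu_\theta=\mu_0+\theta\sigma$. For $0\le\theta\le p$, this law satisfies the hypothesis of Lemma 4.2.

**The instance.** A *block* has $M$ clients, $m$ servers and two hubs, so it has at most $\Delta+1$ vertices.

- The first hub is adjacent to every server.
- Each client–server edge is present independently with probability $1/m$.
- A server $g$ is chosen uniformly at random.
- Each client $i$ independently draws $z_i=a_ib_i$, from $\mu_p$ if it is adjacent to $g$ and from $\mu_0$ otherwise.
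- Client $i$ is adjacent to the first hub exactly when $a_i=0$, and to the second exactly when $b_i=0$.

The hubs and $g$ dominate the block. Let $H=\{i:z_i=11\}$ and $s=\mathbb E|H|=Mp/m=c_*m$.

Form $G$ from as many independent blocks as fit, and arrange the remaining vertices in a star. Its maximum degree is at most $\Delta$, and $\gamma(G)$ is at most four times the number of blocks. It suffices to show that each block contains $\Omega(m)$ distinct nominees in expectation.

**The transcript hides $g$.** Fix a client $v$ and condition on $v\in H$. Compare the true experiment with a *null* experiment in which every other client of the block draws from $\mu_0$.

Fix $g$, all client–server edges and the other blocks. Let $J$ be the set of clients other than $v$ that are adjacent to $g$, and fix $z_i$ for $i\notin J$. By the rectangle property, the channel from $z_J$ to $\tau$ has the form required by Lemma 4.2. The two hubs supply $A_\tau$ and $B_\tau$, and the clients supply the $C_{\tau,i}$.

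Changing one $z_i$ changes at most four input bits. It therefore gives $(\varepsilon',\delta')$-close transcripts with $\varepsilon'=4e^{\varepsilon_0}\varepsilon$ and $\delta'=4e^{3\varepsilon}\delta\le\varepsilon'^3/M$. So the lemma applies. For $z_J\sim\mu_\theta^{J}$ and every test $F$ with values in $[0,1]$,
$$\Big|\frac{d}{d\theta}\mathbb EF(\tau)\Big|=\Big|\sum_{i\in J}I_i\Big|=O\big(\varepsilon\sqrt{|J|}\big).$$
Integrate over $\theta\in[0,p]$ and use $\mathbb E|J|\le M/m$. The two experiments differ in total variation on $(g,N[v],\tau)$ by
$$O\big(\varepsilon p\sqrt{M/m}\big)=O\big(c_*\varepsilon m^{3/2}/\sqrt M\big)=O(c_*).$$
Choose $c_*$ so that this is at most $1/8$.

**Counting nominees.** Let $Z$ be the set of servers adjacent to $v$, and let $P_0$ be its unconditioned law. Given $v\in H$, the pair $(g,Z)$ has probability $P_0(Z)\mathbf 1\{g\in Z\}$. In the null experiment, the remaining randomness is independent of this pair. Lemma B.1 shows that $o_v\ne g$ with probability at least $1/4$ there, and hence at least $1/8$ in the true experiment.

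Thus, in expectation, at least $s/8$ members of $H$ nominate a vertex other than $g$. Two of them can share a nominee only if they share another server. The expected number of pairs in $H$ that share another server is at most
$$\binom M2\Big(\frac pm\Big)^2\frac{m-1}{m^2}\le\frac{s^2}{2m}\le\frac s{24}.$$
The block therefore has at least $s/12=\Omega(m)$ distinct nominees in expectation. □

### B.4 Proof of Theorem 4.3

Assume that $n$ is large in terms of $\varepsilon$. Put
$$M=\lfloor(n-1)/2\rfloor,\quad L=\lceil\log n\rceil,\quad f=M^{1/3},\quad m=M^{2/3},\quad k=4L^6,\quad q=2f/M .$$

**Two laws with matching moments.** Let $T=\mathrm{Bin}(2L,1/2)-L$. Let $\pi$ and $\pi'$ be the laws of $(T/L)^2$ conditioned on $T$ being odd and even, respectively. Every polynomial $P$ of degree below $2L$ satisfies $\sum_i(-1)^i\binom{2L}{L+i}P(i)=0$. Hence $\pi$ and $\pi'$ have the same moments of order below $L$.

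The law $\pi$ is supported on $[L^{-2},1]$. So is $\pi'$, apart from an atom at zero of mass
$$w=2\binom{2L}L4^{-L}\ge L^{-1/2}.$$

**Roles and types.** The graph has $M$ clients, $M$ sites, and one or two further vertices. One of the latter, the apex, is adjacent to all other non-clients. All remaining edges join clients to sites.

Under the law $P_\rho$, each site $j$ independently receives a role $\rho_j$. It is a *hub* with probability $k/M$, a *server* with probability $m/M$, and a *filler* otherwise. A client of type $\lambda\in[0,1]$ is joined to each site $j$ independently with probability $q_\lambda(\rho_j)$, where
$$q_\lambda(\mathrm{hub})=\frac\lambda{\sqrt k},\qquad q_\lambda(\mathrm{server})=\frac{1+\lambda f}m,\qquad q_\lambda(\mathrm{filler})=\frac{2f-1-\lambda f-\lambda\sqrt k}{M-k-m}.$$
These probabilities are affine in $\lambda$. For large $n$, the last lies in $[0,3f/M]$. Direct calculation gives
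$$\mathbb E\,q_\lambda(\rho_j)=q,\qquad M\,\mathbb E\,q_\lambda(\rho_j)^2\le1+\frac{(1+f)^2}m+\frac{9f^2}M\le6 . \tag{B.6}$$

**The instance.** Choose a uniform site $g$, and draw the roles conditioned on $g$ being a server.

A *null client* draws its type from the law $\pi_0(\lambda)\propto\pi(\lambda)/(1+\lambda f)$, and then draws its edges as above. Given the roles, this does not depend on $g$. A null client is adjacent to $g$ with a probability $q_*\in[f/(L^2m),\,2f/m]$. Conditioned on that adjacency, its type has law $\pi$.

A *planted client* is generated as follows. With probability $1-q_*$, it is a null client conditioned on not being adjacent to $g$. With probability $q_*$, it is adjacent to $g$, draws its type from $\pi'$, and draws its other edges according to that type.

In the hard instance, all clients are planted, independently given $(g,\rho)$. Let $H$ be the set of clients of type zero, and put $s=\mathbb E|H|=Mq_*w$. Then
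$$M^{2/3}L^{-5/2}\le s\le2M^{2/3}.$$

The server $g$ dominates $H$. Any other client has type at least $L^{-2}$, so it has no hub neighbour with probability at most
$$\Big(1-\frac{\sqrt k}{L^2M}\Big)^{M-1}\le e^{-L}\le\frac1n.$$
The apex, $g$, the hubs and these exceptional clients form a dominating set. Hence
$$\mathbb E\gamma(G)\le k+3. \tag{B.7}$$

**Replacing one client.** Fix the public coins, $g$ and a client $v$. Let $x\in\{0,1\}^M$ list the edges of $v$. We bound the effect on the transcript of changing $v$ from planted to null. The two laws agree on $x_g$, and they agree conditionally on $x_g=0$. We may therefore fix $x_g=1$.

Given the lists of the other clients, the message of site $j$ depends on $x$ only through $x_j$. Let its two possible laws be $P_0,P_1$. By privacy,
$$\frac{e^\varepsilon P_y-P_{1-y}}{e^\varepsilon-1}$$
is a probability distribution for each $y\in\{0,1\}$. If $y$ is the randomized response to $x_j$ with parameter $\varepsilon$, sampling from this distribution produces $P_{x_j}$.

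Let $Y$ consist of the message of $v$ together with independent randomized responses to the bits $x_j$, $j\ne g$. The whole transcript is then a post-processing of $Y$. The channel from $x$ to $Y$ is $2\varepsilon$-DP. Because the protocol is noninteractive, *this channel depends neither on the roles nor on the other clients' lists*. Let $d_v(g,\rho)$ be the total variation distance between the laws of $Y$ when the type is drawn from $\pi$ and from $\pi'$.

Use a reference law under which the bits $x_j$, $j\ne g$, are independent $\mathrm{Bernoulli}(q)$ variables. Put $\psi(x_j)=(x_j-q)/(q(1-q))$. For given $\lambda$ and $\rho$, the density of $x$ relative to the reference is
$$\prod_{j\ne g}\big(1+(q_\lambda(\rho_j)-q)\,\psi(x_j)\big).$$
The difference between the two densities of $Y$ is therefore
$$R(Y,\rho)=\sum_{J\not\ni g}c_J(Y)\int\prod_{j\in J}\big(q_\lambda(\rho_j)-q\big)\,d(\pi-\pi')(\lambda),\qquad c_J(Y)=\mathbb E_{\rm ref}\Big[\prod_{j\in J}\psi(x_j)\,\Big|\,Y\Big].$$

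Privacy gives $\Pr_{\rm ref}(x_j=1\mid Y,x_{-j})\le e^{2\varepsilon}q$. Thus $\mathbb E_{\rm ref}[\,|\psi(x_j)|\mid Y,x_{-j}]\le C:=e^{2\varepsilon}+2$. Iterated conditioning yields $|c_J(Y)|\le C^{|J|}$.

For $|J|<L$, the integrand is a polynomial in $\lambda$ of degree below $L$, so the integral vanishes. By (B.6) and independence of the roles, the integrals for different $J$ are orthogonal as functions of $\rho$. Each has second moment at most $4(6/M)^{|J|}$. Consequently,
$$\mathbb E_\rho\,d_v(g,\rho)\le\tfrac12\sqrt{\mathbb E R^2}\le\Big(\sum_{i\ge L}\frac{(6C^2)^i}{i!}\Big)^{1/2}=n^{-\omega(1)}. \tag{B.8}$$
This bound is uniform in $v$, $g$ and the public coins.

**Counting nominees.** Fix a client $v$ and condition on $v\in H$. This does not change the law of $(g,\rho)$. Replace the other clients by null clients, one at a time. By (B.8), the joint law of $g$, the list of $v$ and the transcript changes by $o(1)$ in total variation.

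Let $Q_\rho$ be the law of a type-zero list $x$, and let $Z$ be the set of servers in that list. Under $P_\rho(\rho)Q_\rho(x)$, the size of $Z$ is $\mathrm{Bin}(M,1/M)$. Given $v\in H$, the triple $(g,\rho,x)$ has probability
$$\frac{P_\rho(\rho)\,\mathbf 1\{\rho_g=\mathrm{server}\}}{m}\cdot m\,Q_\rho(x)\,\mathbf 1\{x_g=1\}=P_\rho(\rho)\,Q_\rho(x)\,\mathbf 1\{g\in Z\}.$$
When the other clients are null, the law of $o_v$ given this triple does not depend on $g$. Lemma B.1, with $\omega=(\rho,x)$, now gives $\Pr(o_v\ne g\mid v\in H)\ge1/4-o(1)$ in the hard instance. So at least $s/5$ members of $H$ nominate a vertex other than $g$, in expectation.

Given $(g,\rho)$, the number of members of $H$ adjacent to a site $j\ne g$ is binomial with mean $s\,q_0(\rho_j)\le6$. It is at least $L$ with probability at most $6^L/L!=n^{-\omega(1)}$. A client can be nominated by no other client. Except with probability $n^{-\omega(1)}$, every vertex other than $g$ thus receives at most $L$ nominations from $H$. Hence $\mathbb E|D|\ge s/(5L)-o(1)$.

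A protocol with ratio $r$ satisfies $\mathbb E|D|\le r\,\mathbb E\gamma(G)$. By (B.7),
$$r=\Omega\Big(\frac{s}{Lk}\Big)=\Omega\Big(\frac{n^{2/3}}{\log^{19/2}n}\Big),$$
which proves the theorem. □
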